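# An Elementary Proof of the PAC-Bayesian Bound for Policy Evaluation

Claude

*Autonomous unpublished manuscript*

## Abstract

PAC-Bayesian bounds let a learner profit from a prior without having to trust it. For policy evaluation with function approximation, such a bound was obtained by Fard, Pineau and Szepesvári, who handle the dependence between transitions with a Talagrand-type inequality. This paper proves their theorem from first principles. We handle the dependence by expanding one product and sorting its terms by their last two factors. No concentration inequality is quoted, and no coupling, martingale, blocking or spectral decomposition is constructed. The constants are explicit, and grow at most like the square root of the forgetting time, where the original argument gives linear growth.

## 1 Introduction

Prior knowledge can save a learning algorithm a great deal of data, but it may be wrong. PAC-Bayesian analysis (McAllester, 1999) gives guarantees that are valid for any prior, and charges the learner only for the divergence of its posterior from that prior. In reinforcement learning (RL), the main obstacle to such an analysis is that successive observations are dependent.

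Fard et al. (2011) overcame this obstacle for batch policy evaluation on general state spaces. Their main result, Theorem 3 of their paper, bounds the error of a value function drawn from any posterior. The difficult part of the proof is delegated to Samson (2000), whose inequality for empirical processes rests on a coupling construction and a transportation-cost inequality. The resulting tail bound is then integrated to obtain an exponential moment.

Later work offers other ways to treat dependent data. Alquier and Wintenberger (2012) use an inequality of Rio (2000), while Karagulyan and Alquier (2026) and Zitouni et al. (2026) use inequalities of Paulin (2015). Abélès et al. (2024) combine blocking with delayed online learning, and lose a logarithmic factor for geometrically mixing data. The underlying concentration inequalities have proofs by martingale approximation (Glynn and Ormoneit, 2002), by bounds on all even moments (Rio, 2017; Rao, 2019), and by operator methods (Kachaiev, 2026).

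This paper replaces these tools by the identity

$$\prod_{i\le m}(1+u_i)=1+\sum_{k\le m}u_k+\sum_{j<k\le m}u_ju_k\prod_{i<j}(1+u_i).$$

For centered $u_i$, the linear terms have mean zero. Each remaining term is a shorter product of the same kind multiplied by a single pair, and the mixing condition controls that pair. An induction therefore bounds the moment generating function, and one Gaussian average gives the PAC-Bayesian bound. The whole proof consists of Sections 6.1 and 6.2 and the short proof of Theorem 3.

## 2 Background and Notation

We work in the model of Fard et al. (2011). A *Markov decision process* has state space $\mathcal X$, rewards in $[0,R_{\max}]$ and discount factor $\gamma\in[0,1)$. A fixed *policy* $\pi$ has stationary distribution $\rho^\pi$. A *transition* is a triple $Z=(X,R,X')$ with $X\sim\rho^\pi$ and $(R,X')\sim P^\pi(\cdot|X)$, where $P^\pi$ gives the reward and next state under $\pi$. In particular, $X'\sim\rho^\pi$. The *value function* $V^\pi$ is the bounded solution of

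$$V^\pi(x)=\mathbb E[R+\gamma V^\pi(X')\mid X=x].\tag{1}$$

We write $\|\cdot\|$ for the norm of $L^2(\rho^\pi)$.

The sample consists of transitions $Z_i=(X_i,R_i,X_i')$, $1\le i\le n$, each distributed as $Z$. Let $\mathcal H_j=\sigma(Z_1,\dots,Z_j)$. Our *mixing condition* is that there are numbers $\varphi_k\ge0$, with $\Phi=\sum_{k\ge1}\varphi_k<\infty$, such that

$$\big|\mathbb E[g(Z_k)\mid\mathcal H_j]-\mathbb E[g(Z)]\big|\le\varphi_{k-j}\quad\text{a.s.}\tag{2}$$

for all $1\le j<k\le n$ and all measurable $g$ with values in $[0,1]$.

This follows from the condition in the appendix of Fard et al. They consider a homogeneous Markov chain with kernel $Q$ and coefficients

$$d_0=1,\qquad d_k=\sup_{z,z',S}|Q^k(S|z)-Q^k(S|z')|\quad(k\ge1).$$

They require the *forgetting time* $\tau=\sup_n\|A_n\|_{\rm op}^2$ to be finite, where $A_n$ is the $n\times n$ upper triangular matrix with entries $\sqrt{d_{k-j}}$, $j\le k$. Testing $A_n$ on the all-ones vector gives

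$$\sum_{k\ge0}d_k\le\sum_{k\ge0}\sqrt{d_k}=\lim_{n\to\infty}\frac{\mathbf 1^\top A_n\mathbf 1}{n}\le\sqrt\tau.\tag{3}$$

If the chain is $(Z_i)$, averaging $z'$ over the law of $Z$ gives (2) with $\varphi_k=d_k$, so $\Phi\le\sqrt\tau-1$. If the condition is imposed instead on the states of a single trajectory, then $X_{j+1}=X_j'$, and (2) holds with $\varphi_k=d_{k-1}$, so $\Phi\le\sqrt\tau$. Independent stationary trajectories of length $h$ also satisfy (2), with $\varphi_k=1$ for $k<h$ and $\varphi_k=0$ otherwise.

## 3 A general PAC-Bayes bound

We start with a bound that does not refer to RL. Let $\mathcal F$ be a countable class of functions. All measures on $\mathcal F$ are probability measures. We write $\mu\Delta=\int\Delta(f)\,d\mu(f)$, and $K(\mu,\mu_0)$ for the Kullback–Leibler divergence.

**Theorem 1.** *Let $\Delta$ be a random functional that is almost surely bounded on $\mathcal F$. Suppose that for some $c>1$,*

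$$\mathbb E\big[e^{\lambda\Delta(f)}\big]\le e^{\lambda^2/(4c)}\qquad\text{for all }f\in\mathcal F,\ \lambda\ge0.\tag{4}$$

*Fix a measure $\mu_0$ and $0<\delta<1$. With probability at least $1-\delta$, every measure $\mu$ satisfies*

$$\mu\Delta\le\sqrt{\frac{\log(\sqrt c/\delta)+K(\mu,\mu_0)}{c-1}}.\tag{5}$$

Bounds of this form are known (Hellström and Durisi, 2021). The proof in Section 6.1 averages over $\lambda$, so it needs neither a tail bound nor a union bound. This is the method of mixtures (Robbins, 1970), used in PAC-Bayesian analysis by Kuzborskij and Szepesvári (2019).

## 4 Application to RL

For a measurable $V:\mathcal X\to[-V_{\max},V_{\max}]$, the squared temporal difference $\ell_V(Z)=(R+\gamma V(X')-V(X))^2$ lies in $[0,B]$, where

$$B=\big(R_{\max}+(1+\gamma)V_{\max}\big)^2.$$

The theorem involves four functionals:

$$\mathcal R(V)=\mathbb E[\ell_V(Z)],\qquad \mathcal R_n(V)=\frac1n\sum_{i=1}^n\ell_V(Z_i),$$

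$$\Gamma_\pi(V)=\mathbb E\big[\operatorname{Var}[R+\gamma V(X')\mid X]\big],\qquad \varepsilon_\pi^2(V)=\|V-V^\pi\|^2.$$

To keep the notation of Fard et al., set

$$c_1=\frac{2B^2(1+2\Phi)}{V_{\max}^2},\qquad c_2=1.\tag{6}$$

The dependence in the sample enters only through the next lemma, which is proved in Section 6.2.

**Lemma 2.** *Under (2), every measurable $V$ bounded by $V_{\max}$ and every $\lambda\ge0$ satisfy*

$$\mathbb E\big[e^{\lambda(\mathcal R(V)-\mathcal R_n(V))}\big]\le\exp\Big(\frac{\lambda^2V_{\max}^2c_1}{4n}\Big).\tag{7}$$

We can now prove the main result.

**Theorem 3** (Fard et al., 2011). *Assume (2). Let $\mathcal F$ be a countable set of measurable functions bounded by $V_{\max}$, let $\mu_0$ be a fixed measure on $\mathcal F$, and let $n>V_{\max}^2c_1$ and $0<\delta<1$. With probability at least $1-\delta$, every measure $\mu$ on $\mathcal F$ satisfies*

$$\mu\varepsilon_\pi^2\le\frac1{(1-\gamma)^2}\left\{\mu\mathcal R_n+\sqrt{\frac{\log\Big(\frac{c_2n}{c_1V_{\max}^2\delta}\Big)+K(\mu,\mu_0)}{\frac n{V_{\max}^2c_1}-1}}-\mu\Gamma_\pi\right\}.\tag{8}$$

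*On the same event, the right-hand side also bounds $\|\bar V_\mu-V^\pi\|^2$, where $\bar V_\mu=\int V\,d\mu(V)$.*

*Proof.* We use the standard Bellman residual estimate, as the original proof does (see Bertsekas and Tsitsiklis, 1996; Antos et al., 2008). Put $D=V-V^\pi$ and $PD(x)=\mathbb E[D(X')\mid X=x]$. Jensen's inequality and stationarity give $\|PD\|\le\|D\|$. By (1), the temporal difference has conditional mean $(\gamma PD-D)(X)$ given $X$. Subtracting its expected conditional variance from its second moment gives

$$\mathcal R(V)-\Gamma_\pi(V)=\|D-\gamma PD\|^2\ge(1-\gamma)^2\varepsilon_\pi^2(V).\tag{9}$$

By Lemma 2, Theorem 1 applies to $\Delta=\mathcal R-\mathcal R_n$ with $c=n/(V_{\max}^2c_1)>1$. Integrate (9) against $\mu$ and insert (5). Since $\sqrt c\le c_2c$, this proves (8). Finally, $\|\bar V_\mu-V^\pi\|^2\le\mu\varepsilon_\pi^2$ by convexity. □

The next two subsections address how the hypotheses of the original statement may be read. The proof above uses neither.

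### 4.1 Unbounded rewards

Fard et al. assume sub-Gaussian rewards. This is automatic in their model, and their proof uses boundedness. Our argument also covers unbounded sub-Gaussian rewards whose means and variance proxies are bounded over the states. A fourth moment is enough.

**Proposition 4.** *Replace the assumption $R\in[0,R_{\max}]$ by $\sup_x\mathbb E[R^4\mid X=x]\le R_{\max}^4$. Suppose that, given $X_k$ and $\mathcal H_{k-1}$, the pair $(R_k,X_k')$ has law $P^\pi(\cdot|X_k)$. Then Lemma 2 and Theorem 3 hold with $c_1$ doubled.*

The proof is in Section 6.3.

### 4.2 The constants

Fard et al. give no values for $c_1$ and $c_2$. They take constants for which, for each $V$ bounded by $V_{\max}$ and each $0<\delta<1$, with probability at least $1-\delta$,

$$\mathcal R(V)-\mathcal R_n(V)\le\sqrt{\frac{V_{\max}^2c_1}{n}\log\frac{c_2}\delta}.\tag{10}$$

The pair (6) has this property, by (7) and Markov's inequality. Their Theorem 6, applied to the chain $(Z_i)$ with $\mathcal R(V)\le B$, gives $V_{\max}^2c_1=2B^2\tau$. By (3), our value replaces $\tau$ with

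$$1+2\Phi\le2\sqrt\tau-1\le\tau.$$

Any other valid pair may also be used, as Section 6.4 shows.

**Proposition 5.** *Theorem 3 holds for every $c_1>0$ and $c_2\ge1$ that satisfy (10).*

One part of the original wording needs correction. It says that $c_1$ and $c_2$ depend only on $P^\pi$, whatever the value of $V_{\max}$. Read literally, this makes (8) false, for both small and large $V_{\max}$.

* Take one state, a reward uniform on $\{0,1\}$, $\mathcal F=\{0\}$, $n=1$ and $\delta=1/4$. Then $(1-\gamma)^2\varepsilon_\pi^2=\Gamma_\pi=1/4$, and $\mathcal R_n=0$ with probability $1/2$. So the square root in (8) must be at least $1/2$. For fixed $c_1,c_2$, it tends to zero as $V_{\max}\to0$.

* Take a trajectory of independent uniform states in $\{0,1\}$, zero rewards, and the single function $V(x)=V_{\max}x$. Choose $V_{\max}^2=n/(2c_1)$ and $\delta=2^{-n-2}$. With probability $2\delta$ the trajectory stays at $0$, so that $\mathcal R_n=0$. Then (8) requires $(1-\gamma)^2n/(4c_1)\le\sqrt{\log(2^{n+3}c_2)}$, which fails for large $n$.

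The constants must therefore be allowed to depend on $V_{\max}$. For the usual choice $V_{\max}=R_{\max}/(1-\gamma)$, formula (6) gives $c_1=32(1+2\Phi)R_{\max}^2/(1-\gamma)^2$, which is determined by the evaluation problem alone.

## 5 Discussion

This paper derives the policy evaluation bound from convexity, Markov's inequality, a Gaussian average and one algebraic identity. Its contribution is the derivation of Lemma 2, which we have not seen elsewhere. The inequality itself is essentially known. The closest earlier work is Rio (2017, Theorem 2.4 and Corollary 2.1), where a variance factor of the same form is obtained by comparing every even moment with its Gaussian counterpart. Conditioning the later member of a pair on the past of the earlier one is also the idea behind that proof. Applied to a product, it gives a recursion in a single sequence of numbers, so the hierarchy of moments disappears.

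The passage from an exponential to a product is the first step of Azuma (1967). There the mixed moments vanish, and the martingale route to dependent data restores this property by modifying the summands (Rio, 2000; Glynn and Ormoneit, 2002). Among the alternatives we know, that route is nearest to ours in length. It constructs a martingale, bounds its increments and applies the Azuma–Hoeffding inequality. It gives a variance factor of order $(1+\Phi)^2$, and a further blocking step is used to make the dependence on the mixing time linear (Paulin, 2015). We apply Azuma's first step to the original summands and obtain $1+2\Phi$ directly.

Rao (2019) and Saks et al. (2026) also expand into monomials, but estimate mixed moments of high order and then sum over the gaps between indices. We estimate only the last pair in each monomial. The short operator proof of Kachaiev (2026) gives sharp constants under a one-step $L^2$ contraction on centered functions. It would need an extra reduction here, because the transitions of a trajectory have no such contraction: their kernel sends $g(x)$ to $g(x')$, which has the same norm.

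We do not recover Samson's inequality itself, which covers suprema and is sensitive to the size of the mean. The policy evaluation theorem uses neither feature.

## 6 Appendix

### 6.1 Proof of Theorem 1

*Proof.* Let $\nu$ be the law of $\sqrt{2(c-1)}\,|G|$, where $G$ is standard normal. The usual Gaussian integrals, together with $|G|\ge G$, give

$$\int e^{\lambda^2/(4c)}\,d\nu(\lambda)=\sqrt c,\qquad\int e^{\lambda t}\,d\nu(\lambda)\ge e^{(c-1)t^2}\quad(t\ge0).$$

Let $Y=\int\mu_0e^{\lambda\Delta}\,d\nu(\lambda)$. By (4) and Tonelli's theorem, $\mathbb E[Y]\le\sqrt c$. Hence $Y\le\sqrt c/\delta$ with probability at least $1-\delta$. This event does not depend on $\mu$.

Only measures with $K(\mu,\mu_0)<\infty$ and $\mu\Delta\ge0$ need to be considered. For any bounded functional $g$, Jensen's inequality gives the usual change of measure,

$$\mu_0e^{g}\ge\mu\,e^{g-\log(d\mu/d\mu_0)}\ge e^{\mu g-K(\mu,\mu_0)}.\tag{11}$$

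Take $g=\lambda\Delta$ and integrate against $\nu$. On the event above,

$$e^{(c-1)(\mu\Delta)^2-K(\mu,\mu_0)}\le Y\le\sqrt c/\delta,$$

which is (5). □

### 6.2 Proof of Lemma 2

*Proof.* Put $s=\lambda B/n$ and $\xi_i=(\mathcal R(V)-\ell_V(Z_i))/B$. Each $\xi_i$ is centered and lies in $[-1,1]$. By convexity,

$$e^{s\xi_i}\le\cosh s+\xi_i\sinh s=(1+u_i)\cosh s,\qquad u_i=\xi_i\tanh s.$$

Let $W_m=\prod_{i\le m}(1+u_i)\ge0$, with $W_0=1$. Expand this product, and group the monomials of degree at least two by their two largest indices:

$$W_m=1+\sum_{k\le m}u_k+\sum_{j<k\le m}W_{j-1}u_ju_k.\tag{12}$$

We have $|u_j|\le s$, and (2) applied to $\ell_V/B$ gives $|\mathbb E[u_k\mid\mathcal H_j]|\le s\varphi_{k-j}$. Therefore

$$\mathbb E[W_{j-1}u_ju_k]=\mathbb E\big[W_{j-1}u_j\,\mathbb E[u_k\mid\mathcal H_j]\big]\le s^2\varphi_{k-j}\,\mathbb E[W_{j-1}].\tag{13}$$

Take expectations in (12) and sum over $k$. With $a=s^2\Phi$, this gives

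$$\mathbb E[W_m]\le1+a\sum_{j=0}^{m-1}\mathbb E[W_j].$$

The sequence $(1+a)^m$ satisfies this recursion with equality, so $\mathbb E[W_m]\le(1+a)^m$ by induction. Since $\cosh s\le e^{s^2/2}$,

$$\mathbb E\big[e^{s\sum_i\xi_i}\big]\le(\cosh s)^n(1+a)^n\le e^{ns^2(1+2\Phi)/2}.$$

By (6), this is (7). □

### 6.3 Proof of Proposition 4

*Proof.* We repeat Section 6.2 with a different choice of $u_i$. By Minkowski's inequality, $\mathbb E[\ell_V(Z)^2\mid X]\le B^2$, and hence $\mathbb E[\ell_V(Z)\mid X]\le B$. Keep $s$ and $\xi_i$ as before, and put

$$b_i=1-e^{-s\ell_V(Z_i)/B},\qquad b=\mathbb E[b_i],\qquad u_i=b-b_i.$$

The $u_i$ are centered and lie in $[-1,1]$. From $x-x^2/2\le1-e^{-x}\le x$ for $x\ge0$, we get $s\mathcal R(V)/B-s^2/2\le b\le s$. Using $\log(1+b)\ge b-b^2/2$,

$$1+u_i=b+e^{-s\ell_V(Z_i)/B}\ge(1+b)\,e^{-s\ell_V(Z_i)/B}\ge e^{s\xi_i-s^2}.$$

Moreover, $\mathbb E[b_k\mid\mathcal H_{k-1},X_k]$ is a function of $X_k$ with values in $[0,s]$. It follows that $\mathbb E[\,|u_j|\mid\mathcal H_{j-1}]\le2s$ and, by (2), that $|\mathbb E[u_k\mid\mathcal H_j]|\le s\varphi_{k-j}$ for $j<k$.

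Thus (13) holds with $2s^2$ in place of $s^2$. The same induction gives

$$\mathbb E\big[e^{s\sum_i\xi_i}\big]\le e^{ns^2}\,\mathbb E[W_n]\le e^{ns^2(1+2\Phi)},$$

which is (7) with $c_1$ doubled. For each sample, $\mathcal R-\mathcal R_n$ is still bounded on $\mathcal F$, so the proof of Theorem 3 is unchanged. □

### 6.4 Proof of Proposition 5

*Proof.* When only a tail bound is given, we integrate it, as do Boucheron et al. (2005) and Fard et al. (2011). Let $c=n/(V_{\max}^2c_1)>1$ and $\Delta_+=\max(\mathcal R-\mathcal R_n,0)$. By (10), $\mathbb P(\Delta_+(V)^2>t)\le c_2e^{-ct}$ for all $t>0$. Hence $Y=\mu_0e^{(c-1)\Delta_+^2}$ satisfies

$$\mathbb E[Y]\le1+(c-1)\int_0^\infty e^{(c-1)t}\,c_2e^{-ct}\,dt=1+c_2(c-1)\le c_2c.$$

With probability at least $1-\delta$ we have $Y\le c_2c/\delta$. On this event, (11) and Jensen's inequality give, for every $\mu$,

$$(c-1)(\mu\Delta_+)^2\le\log(c_2c/\delta)+K(\mu,\mu_0).$$

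Use this in place of (5) in the proof of Theorem 3. □
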